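# Classifier-Agnostic Label Noise Cleaning under Hölder Smoothness: Optimal Retention Rates via Bernoulli Random Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A cleaned dataset can replace a clean one for every classifier when its law is close in total variation to that of a clean i.i.d. sample. We determine, up to constant factors, how large such a dataset can be in a nonparametric model. The noise transition matrix is known and invertible. The feature density on $[0,1]^d$ is bounded away from zero and infinity and has smoothness $\alpha$. The class probabilities are $\beta$-Hölder and at least $a>0$. Let $-b$ be the most negative entry of the inverse transition matrix, and let $k=1+\lceil b/a\rceil$. If $b/a$ is not an integer, then $N$ noisy observations yield order $N^\gamma$ clean ones and no more, where
$$
\gamma=\min\Big\{1,\ \frac{2\max(\alpha,\beta)}{d},\ \frac{2k\beta}{2\beta+(k-1)d}\Big\}.
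$$
Thus a fixed fraction of the data can be retained exactly when $\beta\ge d/2$. When $\beta<\min(\alpha,d/2)$, the exponent is a step function of the noise level with infinitely many jumps. The limit holds for all procedures, including those that relabel or synthesize observations. It is attained by Bernoulli random sampling with data-dependent inclusion probabilities, which under symmetric noise only deletes observations.

## 1 Introduction

A supervised classifier is fitted to labeled observations, and its guarantees presuppose that they come from the distribution on which it will be used. Recorded labels are often wrong, and then this presupposition fails.

Remedies are usually sorted into two groups. Algorithm-level methods change the learner, for instance by correcting its loss (Natarajan et al., 2013; van Rooyen and Williamson, 2015). In several nonparametric models, a suitable learner keeps its noise-free rate of convergence up to logarithms (Reeve and Kabán, 2019; Cannings et al., 2020).

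Data-level methods change the dataset, so that any learner can be applied afterwards. Examples are nearest neighbor editing (Wilson, 1972), ensemble filters (Brodley and Friedl, 1999) and confident learning (Northcutt et al., 2021). Liu, Jin and Han (2026) score each observation by the cross-validation errors of the Bernoulli random subsets containing it. They delete observations with high scores and use the rest to train classifiers and to calibrate conformal predictors.

The attraction of a data-level method is that its output should stand in for a clean sample, whatever is done with it. Existing guarantees instead describe which observations are flagged, for example those whose label differs from the Bayes label (Bahri et al., 2020). When classes overlap, a clean sample contains such observations too, so deleting all of them produces the wrong distribution. Can a noisy dataset be made to behave like a clean one, and how much of it must be given up?

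We answer this question for a known invertible transition matrix, Hölder class probabilities bounded away from zero, and a feature density bounded above and below. Theorem 2.1 gives the exact order of the largest cleaned dataset, except at the noise levels where its exponent jumps. Estimation rates in this model depend on the noise only through constants. For cleaning, the noise can change the exponent, and it does so only through the most negative entry of the inverse transition matrix.

The reason is that noise attenuates the variation of the class probabilities. A cleaner must restore this variation, even at scales where it cannot be estimated. Selecting groups of $k$ nearby observations with equal labels amplifies small variations by a factor $k$. We show that smaller groups cannot supply the required amplification, however they are used. The exponent is then determined by how often such groups occur.

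Several lines of work are related. Our criterion is the deficiency of Le Cam (1964). Sampling correctors (Canonne et al., 2018) and sample amplification (Axelrod et al., 2024) show in other settings that producing good samples can be easier than learning their distribution. The threshold $d/2$ is familiar from asymptotic equivalence (Brown and Low, 1996; Brown and Zhang, 1998; Grama and Nussbaum, 1998; Reiß, 2008). That theory suggests linear retention above the threshold, and we borrow its device of localizing around a pilot estimate. Our inclusion probabilities are first-order versions of Bernoulli factories (Keane and O'Brien, 1994). That agreement between neighbors sharpens class probabilities goes back to Devijver and Kittler (1980), and unusually close pairs of observations are used in functional estimation by Robins et al. (2008). To our knowledge, the rates below $d/2$ and their dependence on the noise are new.

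Section 2 defines the problem and states the main theorem and the limits on cleaning. Section 3 gives two algorithms that attain these limits. Section 4 works out an example and treats classes that need not overlap. Section 5 concludes. All proofs are in the Supplementary Material.

## 2 Problem setup and the limits of cleaning

### 2.1 Noisy dataset, cleaning procedures, and assumptions

**Definition 2.1 (Noisy dataset).** Features lie in $[0,1]^d$ and labels in $[K]=\{1,\dots,K\}$, with $K\ge2$. The clean distribution $P$ has density $g(x)p_y(x)$, where $g$ is the feature density and $p(x)$ is the vector of class probabilities. A true label $y$ is recorded as $j$ with probability $T_{jy}$. The noisy dataset $D$ consists of $N$ i.i.d. observations with density $g(x)(Tp(x))_j$.

Let $\mathcal H(\beta,L)$ be the usual Hölder ball. Its members have partial derivatives up to order $r=\lceil\beta\rceil-1$ bounded by $L$, and those of order $r$ are $(\beta-r)$-Hölder with constant $L$. We write $e_j$ for the $j$th unit vector.

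**Assumption 2.1 (Noise).** The matrix $T$ is known, invertible, and not a permutation matrix. We put
$$
b=-\min_{y,j}\,(T^{-1})_{yj}.
$$

**Assumption 2.2 (Smoothness and overlap).** For known constants $L\ge2$, $\beta>0$, $\alpha\in[0,\infty]$ and $a\in(0,1/K)$,
$$
p_y\in\mathcal H(\beta,L),\qquad p_y\ge a,\qquad g\in\mathcal H(\alpha,L),\qquad 1/L\le g\le L .
$$
For $\alpha=0$ no smoothness is required of $g$. For $\alpha=\infty$ the smoothness condition is replaced by the condition that $g$ is known. The set of these distributions is denoted by $\mathcal M$.

We have $b>0$, because a stochastic matrix with a nonnegative inverse is a permutation matrix. Some knowledge of $T$ is necessary, since different pairs $(T,p)$ can give the same noisy distribution. Section 4.2 shows what happens without overlap.

**Definition 2.2 (Cleaner).** A *$\delta$-cleaner of size $n$* is a randomized map from $D$ to a sequence of $n$ labeled points whose law is within total variation distance $\delta$ of $P^{n}$, for every $P\in\mathcal M$. The largest size of a $\delta$-cleaner is denoted by $n^*_\delta(N)$.

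A cleaner may delete, relabel or create observations. Any probability guarantee for clean samples, such as conformal coverage, holds for its output with a loss of at most $\delta$. Lemma 2.1 shows that this criterion is also forced on a method that is to serve every classifier.

**Lemma 2.1.** *Let $P'$ be any law of a dataset $S$ of size $n$, and let $\mathrm{err}(h_S)$ be the test error under $P$ of a learning rule $h$ trained on $S$. Then*
$$
\sup_h\big\{\mathbb E_{P'}\mathrm{err}(h_S)-\mathbb E_{P^n}\mathrm{err}(h_S)\big\}=w(P)\,\mathrm{TV}(P',P^n),
$$
*where $w(P)=\int(\max_yp_y-\min_yp_y)\,g$.*

### 2.2 The largest attainable size of a cleaned dataset

Define
$$
k=1+\Big\lceil\frac ba\Big\rceil,\qquad
\gamma_k=\frac{2k\beta}{2\beta+(k-1)d},\qquad
\gamma=\min\Big\{1,\ \frac{2\max(\alpha,\beta)}d,\ \gamma_k\Big\}.
$$
If $\beta\ge d/2$, then $\gamma=1$. If $\beta<d/2$, then $1>\gamma_2>\gamma_3>\cdots$, with limit $2\beta/d$.

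**Theorem 2.1.** *Suppose that Assumptions 2.1 and 2.2 hold and that $b/a$ is not an integer. For every $\delta\in(0,1)$ there are constants $0<c<C<\infty$ such that, for all large $N$,*
$$
cN^\gamma\le n^*_\delta(N)\le CN^\gamma .
$$

The integer $k$ has a simple meaning under symmetric noise, where a label is replaced by a uniform draw with probability $\pi\in(0,1)$. Then $b=\pi/\{K(1-\pi)\}$, and an observation recorded as $(x,y)$ was left untouched with probability $p_y(x)/\{p_y(x)+b\}$. So $k$ is the least integer for which this probability is guaranteed to be at least $1/k$.

Lemma 2.2 gives the upper bound in the theorem, with no condition on $b/a$.

**Lemma 2.2.** *Under Assumptions 2.1 and 2.2, for every $\delta\in(0,1)$ there is a constant $C$ such that $n^*_\delta(N)\le CN^\gamma$ for all large $N$. This remains true if the cleaner need only work on those $P\in\mathcal M$ with $w(P)\ge w_0$, for a suitable constant $w_0>0$.*

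By Lemma 2.1, a procedure that returns many more than $N^\gamma$ points therefore raises the expected error of some learning rule by a constant, for some $P\in\mathcal M$. That rule is tailored to the procedure and to $P$; a particular classifier may be unaffected.

## 3 Cleaning by Bernoulli random sampling with data-dependent inclusion probabilities

Both algorithms use the first half of $D$ for a pilot estimate and select their output from the second half. If a step cannot be carried out, they return the first $n$ observations.

### 3.1 Local polynomial weights and pilot estimates

Divide a cube into $J^d$ equal subcubes. A *stencil* is a set of points with one point in each subcube. Lemma 3.1 collects two standard facts in the form that we need (compare Stone, 1982). Put
$$
\Delta=N^{-\beta/(2\beta+d)},\qquad\text{so that}\qquad \Delta^4=N^{-\gamma_2}.
$$

**Lemma 3.1.** *(i) There is $J=J(d,\beta)$ with the following property. For every stencil $(x_l)$ and every $x$ in its cube, there are weights $|w_l|\le2$ such that $\sum_lw_lf(x_l)=f(x)$ for all polynomials $f$ of degree less than $\beta$.*

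*(ii) Let Assumptions 2.1 and 2.2 hold, allowing $a=0$, and fix $\ell\in[1,\infty)$. The first half of $D$ yields an estimate $\hat p$ that obeys the constraints of Assumption 2.2 and satisfies $\|\hat p-p\|_\ell=O_P(\Delta)$, uniformly over $\mathcal M$. If $\alpha>\beta$, the same holds for an estimate $\hat g$ of $g$, with $\hat g=g$ when $\alpha=\infty$.*

### 3.2 Sampling with locally corrected inclusion probabilities

Let $F_j(p)=c_*p_j/(Tp)_j$. No row of $T$ vanishes, so we can fix $c_*,\theta>0$ such that $\theta\le F_j\le1/2$ on probability vectors with entries at least $a$. If each observation $(x,j)$ were kept with probability $F_j(p(x))$, the kept observations would be exactly clean.

Replacing $p$ by $\hat p$ causes an error of order $\Delta$. Algorithm 1 removes its first-order part using a bounded number of neighbors for each observation. Here $m$ is a large constant.

**Algorithm 1 (Locally corrected sampling).**

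1. From the second half of $D$ take $n_1=\lceil 2n/c_*\rceil$ *candidates* and $\lfloor N/4\rfloor$ other observations as *witnesses*.
2. Call a dyadic cube $Q$ *good* if each of its $J^d$ subcubes contains at least $m(1+n_Q)$ witnesses, where $n_Q$ is the number of candidates in $Q$. Starting from $[0,1]^d$, split a cube whenever all its $2^d$ children are good.
3. Using features only, give each candidate $m$ stencils of witnesses in its final cube, with no witness used twice. Divide their weights by $m$. This gives witnesses $(x_l,Y_l)$ and weights $|w_l|\le2/m$.
4. For a candidate $(x,j)$ compute
$$
U=\nabla F_j(\hat p(x))\cdot\sum_lw_l\{T^{-1}e_{Y_l}-\hat p(x_l)\},\qquad V=U\,\mathbb I\{|U|>\theta/2\},
$$
$$
\bar V=\mathbb E_0V+\sum_l\{\mathbb E_0(V\mid Y_l)-\mathbb E_0V\},
$$
where under $\mathbb E_0$ the $Y_l$ are independent with laws $T\hat p(x_l)$.
5. Keep the candidate with probability $q=F_j(\hat p(x))+U-V+\bar V$. Return the first $n$ candidates kept.

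Subtracting $V$ keeps $q$ in $[0,1]$. Adding $\bar V$ undoes the bias of this truncation to first order.

**Lemma 3.2.** *Let Assumptions 2.1 and 2.2 hold and let $\delta\in(0,1)$. For small $c>0$ and all large $N$, Algorithm 1 is a $\delta$-cleaner of size $n=\lfloor cN^{\min(1,\,2\beta/d)}\rfloor$.*

Together with Lemma 2.2, this proves Theorem 2.1 when $\beta\ge d/2$ or $\alpha\le\beta$, with no condition on $b/a$. It also gives the following corollary.

**Corollary 3.1.** *Under Assumptions 2.1 and 2.2, for every $\delta\in(0,1)$, $\liminf_N n^*_\delta(N)/N>0$ if and only if $\beta\ge d/2$.*

### 3.3 Sampling by consensus of $k$ observations

Now let $\beta<\min(\alpha,d/2)$ and $b/a<k-1$. Then $2\beta/d<\gamma<1$.

We use three nested dyadic grids. *Blocks* have volume of order $1/N$. *Cells* have side $h\asymp N^{-\gamma/(2\beta)}$, so that $Nh^d\to0$. *Subcells* have side $h/J'$. The integers $J'$ and $m$ are large constants. Put
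$$
R=\Big\lceil\frac1{1-\gamma}\Big\rceil,\qquad \lambda=k+m-1,\qquad \varpi=\frac{e^{-\lambda}\lambda^{k+m}}{(k+m)!}.
$$
The block volume is the least dyadic one that is at least $4RL\lambda/N$.

Fix a block $Q$. Write $\hat g(Q)=\int_Q\hat g$, let $\mu$ be the probability measure on $Q$ with density $\hat g/\hat g(Q)$, and let $\bar f=\int f\,d\mu$. Let $A(x,\cdot)$ and $A'(x,\cdot)$ be the $\mu$-densities of $\mu$ conditioned on the cell and on the subcell containing $x$, respectively. Let $\Pi$ be the kernel of the orthogonal projection in $L^2(\mu)$ onto cellwise polynomials of degree less than $\beta$. Define
$$
G(x,x')=\Pi(x,x')-\int A'(x,z)\Pi(z,x')\,d\mu(z).
$$
For fixed $x$ we write $Af=\int A(x,x')f(x')\,d\mu(x')$, and likewise for $A'$ and $G$.

For a labeled point $(x,y)$ put
$$
\kappa=\frac{b}{\hat p_y(x)},\qquad t=\frac{\kappa}{k-1},\qquad
\mathcal Lf=\kappa(A'f-\bar f)+(1-t)(Af-\bar f).
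$$
If $\alpha<\infty$, let $\phi$ be the polynomial of degree less than $\alpha$ with $\int\phi f\,d\mu=-\mathcal Lf$ for all polynomials $f$ of degree less than $\alpha$. If $\alpha=\infty$, let $\phi=0$.

**Algorithm 2 (Consensus sampling).**

1. In the second half of $D$, independently replace each label $j$ by $y$ with probability $\{(T^{-1})_{yj}+b\}/(1+Kb)$. The class probabilities become $(p_y+b)/(1+Kb)$. Under symmetric noise this step changes nothing.
2. Form $R$ disjoint *streams* whose sizes are independent Poisson variables with mean $N/(4R)$. In each block $Q$, thin each stream by Bernoulli random sampling with rate $4R\lambda/\{N\hat g(Q)\}$.
3. Whenever a stream has exactly $k+m$ points in a block, order them at random as $(X_j,Y_j)$, $0\le j<k+m$. Set $(x,y)=(X_0,Y_0)$ and compute
$$
U_j=\frac{(1+Kb)\,\mathbb I\{Y_j=y\}}{\hat p_y(X_j)+b},\qquad
\Theta=\prod_{j=k}^{k+m-1}\Big(1+\frac{\phi(X_j)}m\Big),
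$$
$$
\Xi=t\prod_{j=1}^{k-1}A'(x,X_j)U_j+(1-t)A(x,X_1)+\kappa\,G(x,X_1)(U_1-1).
$$
4. Select $(x,y)$ with probability
$$
q=\frac{2n\,\hat g(Q)}{\varpi}\cdot\frac{(1+Kb)\,\hat p_y(x)}{\hat p_y(x)+b}\cdot\Xi\,\Theta .
$$
5. For each block draw an independent uniform permutation of the $R$ streams. Keep the selected points whose stream is a fixed point. Return $n$ of the kept points, chosen and ordered at random.

The first term of $\Xi$ is nonzero only when $k$ observations share a subcell and a label, and it supplies the amplification. The kernel $G$ corrects for averaging over the subcell. The factor $\Theta$ and the choice of $\lambda$ remove the bias toward regions where $g$ exceeds $\hat g$. Step 5 makes the counts nearly Poisson without knowledge of their means.

**Lemma 3.3.** *Let Assumptions 2.1 and 2.2 hold, with $\beta<\min(\alpha,d/2)$ and $b/a<k-1$, and let $\delta\in(0,1)$. For small $c>0$ and all large $N$, Algorithm 2 is a $\delta$-cleaner of size $n=\lfloor cN^\gamma\rfloor$.*

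Lemmas 2.2, 3.2 and 3.3 together prove Theorem 2.1. If $b/a$ is an integer, Lemma 3.3 and its proof apply with $k+1$ in place of $k$, also in the definition of $\gamma$. Our two bounds can then differ by one step.

## 4 An example and the role of overlap

### 4.1 Binary labels with symmetric noise

If each label is flipped with probability $\eta<1/2$, then $b=\eta/(1-2\eta)$. The integer $k$ increases by one at each noise level $\eta=ja/(1+2ja)$, $j\ge1$. Table 1 evaluates Theorem 2.1 in one setting.

| Noise level $\eta$ | $k$ | $\gamma$ for $\alpha\ge3$ | $\gamma$ for $\alpha\le2$ |
|---|---|---|---|
| 10% | 2 | $4/7$ | $2/5$ |
| 20% | 3 | $1/2$ | $2/5$ |
| 30% | 4 | $8/17$ | $2/5$ |
| 40% | 8 | $16/37$ | $2/5$ |

*Table 1: Optimal retention exponents for $d=10$, $\beta=2$ and $a=0.3$.*

For comparison, one could fit $\hat p$ and draw new labels from it. The direct bound on the squared total variation distance is then of order $n\Delta^2$, which guarantees the exponent $\gamma_2/2$. In Table 1 this is $2/7$. At low noise and with a smooth feature density, consensus sampling doubles this exponent.

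### 4.2 Class probabilities that may vanish

Without overlap, a single impossible label can reveal that a dataset is not clean. Theorem 4.1 shows that fitting and relabeling is then optimal up to a logarithm.

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold with $a=0$, let all entries of $T$ be positive, and let $0<\delta<1/3$. There are constants $c,C>0$ such that, for all large $N$,*
$$
cN^{\beta/(2\beta+d)}\le n_\delta^*(N)\le C(N\log N)^{\beta/(2\beta+d)}.
$$

## 5 Conclusions

Under known invertible noise, overlap and Hölder smoothness, a noisy dataset can be made to stand in for a clean one for all classifiers at once. The price is a constant fraction of the data when $\beta\ge d/2$, and a polynomial factor otherwise. In the latter case, if the feature density is smoother than the class probabilities, the exponent falls in steps as the noise grows. Each step occurs when one more agreeing neighbor becomes necessary.

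We have not determined the leading constants, or the exponent at the jump points. The algorithms establish rates; their constants are not optimized and we have not tested them on data.

## Supplementary Material

Throughout, $C$ and $c'$ are positive constants depending only on $d,K,T,a,\alpha,\beta,L$. They do not depend on the factor $c$ in the output size, or on the factor $B$ below. All estimates are uniform over $\mathcal M$. Squared Hellinger distance is subadditive over products and lies between $\mathrm{TV}^2$ and $\chi^2$. Hence
$$
\mathrm{TV}^2\Big(\prod_iP_i',\prod_iP_i\Big)\le\sum_i\chi^2(P_i'\,\|\,P_i).\tag{S.1}
$$

### S.1 Proof of Lemma 2.1

Test errors lie in an interval of length $w(P)$, whose ends are attained by the classifiers $\arg\max_yp_y$ and $\arg\min_yp_y$. This gives the inequality $\le$. For equality, take an event $E$ maximizing $P'(E)-P^n(E)$. Let $h$ return the second classifier on $E$ and the first elsewhere. ∎

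### S.2 Proof of Lemma 2.2

Choose $y^*,j^*$ with $(T^{-1})_{y^*j^*}=-b$. Since $1+b/a>k-1$, there is a probability vector $p^0$ with all entries greater than $a$ such that
$$
p^0_{y^*}<1/K,\qquad 1+b/p^0_{y^*}>k-1 .
$$
Let $g_0=1$ if $\alpha<\infty$, and let $g_0$ be the known density otherwise. All class probabilities below converge uniformly to $p^0$, so $w(P)$ is bounded away from zero. Discarding points turns a cleaner into one of any smaller size, so it suffices to rule out one size.

**Step 1: the exponent is at most 1.** Take $g=g_0$ and $p=p^0+i(e_1-e_2)/(m\sqrt N)$, for $i=1,\dots,m$. The law of $D$ under each hypothesis has $\chi^2$-divergence at most $C$ from its law under $p^0$. By Cauchy–Schwarz, any guess of $i$ based on $D$ has average success probability at most
$$
\frac1m\sum_i\sqrt{C\,\mathbb P_{p^0}(\text{guess}=i)}\le\sqrt{C/m}.
$$
By Chebyshev's inequality, the frequency of label 1 in $n$ clean observations identifies $i$ except with probability $Cm^2N/n$. Thus $1-\delta\le\sqrt{C/m}+Cm^2N/n$. Taking $m$ large, depending on $\delta$, gives $n=O(N)$.

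**Step 2: two families of distributions.** We may now assume $\gamma<1$. We treat the remaining terms together, indexed by $\omega\in\{0,1\}$.

- If $\gamma=\gamma_k$, put $\omega=1$ and $\sigma=\beta$.
- Otherwise put $\omega=0$ and $\sigma=\max(\alpha,\beta)$, so that $\gamma=2\sigma/d$ and $g_0=1$.

In both cases $\sigma<d/2$. Let $\kappa^+=\omega+b/p^0_{y^*}$. Let $\kappa^-=k-1$ if $\omega=1$, and $\kappa^-=\kappa^+/2$ if $\omega=0$. Then $\kappa^-<\kappa^+$.

Divide $[0,1]^d$ into $M=h^{-d}\asymp N^{\gamma d/(2\sigma)}$ equal cubes. When $\omega=0$ we have $M\asymp N$, and we require $M\ge8N/\kappa^+$. Fix a smooth function with values in $[0,1]$ that is supported inside the unit cube and equals 1 on a smaller cube. Let $\psi_i$ be its rescaled copy on cube $i$.

For independent uniform signs $s_i$, put $\varepsilon=c_0h^\sigma$, $\zeta=\varepsilon\sum_is_i\psi_i$, and
$$
f_s(x)=g_0(x)\big\{p^0+\zeta(x)(\omega p^0-T^{-1}e_{j^*})\big\}\in\mathbb R^K .
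$$
The columns of $T^{-1}$ sum to one, so the coordinates of $f_s$ sum to $g_0\{1-(1-\omega)\zeta\}$. Let $Z_s$ be the total mass of $f_s$. The $\sigma$-Hölder norm of $\zeta$ is $O(c_0)$, and the feature density is unchanged when $\omega=1$. Hence $f_s/Z_s\in\mathcal M$ for a small constant $c_0$.

Suppose there is a $\delta$-cleaner of size $n=\lceil BN^\gamma\rceil$, where $B$ is a large constant. Then $n\varepsilon^2\ge c'B$ and $n/M\to0$.

**Step 3: a test that clean samples pass.** Given $n$ labeled points, retain the first $\min(n,n')$, where $n'$ is an independent Poisson variable with mean $n/2$. Let $I$ be the set of indices $i$ such that a retained point has label $y^*$ and lies in $\{\psi_i=1\}$. For a small constant $c_1$, define
$$
E=\Big\{|I|\ge c_1n,\ \ \sum_{i\in I}s_i\ge\frac{\kappa^++\kappa^-}2\,\varepsilon|I|\Big\}.
$$

For a clean sample, the retained points are within total variation $o(1)+O(\sqrt n\,|Z_s-1|)$ of a Poisson process with intensity $nf_s/2$. Since $\mathbb E|Z_s-1|\le\varepsilon/\sqrt M$, this error is $o(1)$ on average over $s$.

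For that process the pairs $(s_i,\mathbb I\{i\in I\})$ are independent, and
$$
\mathbb P(i\in I\mid s_i)=1-\exp\{-\theta_i(1+\kappa^+\varepsilon s_i)\},\qquad\theta_i\asymp n/M .
$$
Thus $|I|\ge c_1n$ with probability $1-o(1)$. Given $I$, the signs are independent, and Bayes' rule gives
$$
\mathbb E(s_i\mid i\in I)\ge\frac{2e^{-\theta_i}\sinh(\theta_i\kappa^+\varepsilon)}{2\theta_i}\ge(1-o(1))\kappa^+\varepsilon .
$$
By Chebyshev's inequality, $\mathbb P(E)\ge1-C/B-o(1)$.

**Step 4: the cleaned sample fails the test.** Give the cleaner a Poisson process with intensity $4N\,Tf_s$. With probability $1-o(1)$ it has at least $N$ points, and $N$ of them chosen at random form a noisy dataset. The $j$th coordinate of $Tf_s$ is
$$
g_0\,(Tp^0)_j\,(1+\zeta\xi_j),\qquad \xi_j=\omega-\frac{\mathbb I\{j=j^*\}}{(Tp^0)_{j^*}}\le\omega .
$$
Given the process, the signs are independent. Half the posterior log-odds of $s_i$ equals
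$$
\sum_{(x,j)\text{ in cube }i}\operatorname{artanh}\{\varepsilon\psi_i(x)\xi_j\}+4N(1-\omega)\varepsilon\int\psi_i .
$$
The posterior mean $m_i$ of $s_i$ is the hyperbolic tangent of this quantity. If cube $i$ contains $N_i$ points, it follows that
$$
m_i\le\omega N_i\operatorname{artanh}\varepsilon+4(1-\omega)\varepsilon N/M.
$$
Further conditioning on the cleaner's output and on $n'$ does not change the posterior.

If $\omega=0$, then $\sum_{i\in I}m_i\le\kappa^-\varepsilon|I|$. If $\omega=1$, then
$$
\sum_{i\in I}m_i\le\{\kappa^-|I|+W\}\operatorname{artanh}\varepsilon,\qquad W=\sum_iN_i\,\mathbb I\{N_i\ge k\}.
$$
In this case $N_i$ is Poisson with mean at most $4LN/M$, so
$$
\mathbb EW\le\sum_i\mathbb E\,N_i(N_i-1)\cdots(N_i-k+1)\le CN^k/M^{k-1}\le CN^{\gamma_k}.
$$
By Markov's inequality, $W\le c_1n(\kappa^+-\kappa^-)/4$ except with probability $C/B$.

In both cases, outside this exceptional event and on $\{|I|\ge c_1n\}$, the conditional mean of $\sum_{i\in I}s_i$ is at least $c'\varepsilon|I|$ below the threshold in $E$. Its conditional variance is at most $|I|$. Hence $\mathbb P(E)\le C/B+o(1)$.

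Comparing Steps 3 and 4 gives $\delta\ge1-C/B-o(1)$, which is false for large $B$. ∎

### S.3 Proof of Lemma 3.1

(i) Rescale to the unit cube. By equivalence of norms, a polynomial $f$ of degree less than $\beta$ has Lipschitz constant at most $C\|f\|_\infty$. For large $J$ this gives $\|f\|_\infty\le2\max_l|f(x_l)|$. The Hahn–Banach theorem yields reproducing weights with $\sum_l|w_l|\le2$. We use the reproducing weights of least Euclidean norm, which therefore satisfy $|w_l|\le2$.

(ii) Use cubes of side $H\asymp N^{-1/(2\beta+d)}$. By Chernoff's bound, with probability $1-o(1)$ every cube contains order $NH^d$ disjoint stencils of observations. Estimate $p(x)$ by averaging $\sum_lw_lT^{-1}e_{Y_l}$ over the stencils of its cube. Given the features, the bias is $O(H^\beta)=O(\Delta)$. By Hoeffding's inequality, the absolute central moment of order $\ell$ is $O((NH^d)^{-\ell/2})=O(\Delta^\ell)$.

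If $\beta<\alpha<\infty$, estimate $g$ by projecting the empirical measure onto piecewise polynomials of degree less than $\beta$ on the same cubes. The projection kernel is $O(H^{-d})$ and the bias is $O(H^\beta)$. Bernstein's inequality gives the same moment bound.

Finally, replace each estimate by a member of a countable $L^\ell$-dense subset of its constraint set that minimizes the distance to it within $1/N$. This at most doubles the error and adds $1/N$. ∎

### S.4 Proof of Lemma 3.2

Put $\gamma_0=\min(1,2\beta/d)$. Choose $\ell\ge8$ such that
$$
\gamma_0+4(1-\gamma_0)/\ell\le\gamma_2 .\tag{S.2}
$$
This is possible because $\gamma_0<\gamma_2$ if $\beta<d/2$, and $\gamma_0=1\le\gamma_2$ otherwise. Let $r=p-\hat p$. We condition on a pilot estimate with $\|r\|_\ell\le C_\delta\Delta$, an event of probability at least $1-\delta/2$.

**Step 1: the final cubes are small.** Condition on the position of one candidate, and consider a dyadic cube $Q$ of volume $v$. Each of its subcubes contains on average at least $c'Nv$ witnesses. The count $n_Q$ is stochastically at most $1+\mathrm{Bin}(n_1,\min(1,Lv))$. For small $c$, Chernoff's bound shows that $Q$ fails to be good with probability at most $Ce^{-c'Nv}$.

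In particular, the unit cube is good with probability $1-o(1)$. Then all final cubes are good, so step 3 of the algorithm can be carried out. Every final cube has a child that is not good. Summing over dyadic volumes, the volume $v_i$ of the final cube of candidate $i$ satisfies
$$
\mathbb E\,v_i^{2\beta/d}\le C\sum_vv^{2\beta/d}e^{-c'Nv}\le CN^{-2\beta/d}.\tag{S.3}
$$

**Step 2: $q$ is a probability.** Under $\mathbb E_0$, the variable $U$ is a sum of $mJ^d$ independent centered terms bounded by $C/m$. Thus $|U|\le C$, and Hoeffding's inequality gives $\mathbb E_0(|V|\mid Y_l)\le Ce^{-c'm}$. Hence $|\bar V|\le Cme^{-c'm}\le\theta/2$ for a large constant $m$, which we now fix. Since $|U-V|\le\theta/2$ and $\theta\le F_j\le1/2$, we have $0\le q\le1$.

**Step 3: the mean of $q$.** Condition also on the candidates and on the features of the witnesses. Polynomial reproduction gives, for candidate $i$ at $(x,j)$,
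$$
\mathbb EU=\nabla F_j(\hat p(x))\cdot r(x)+O(v_i^{\beta/d}).
$$
Moreover,
$$
\mathbb E(V-\bar V)=\mathbb E_0\Big[(V-\bar V)\prod_l\Big\{1+\frac{(Tr(x_l))_{Y_l}}{(T\hat p(x_l))_{Y_l}}\Big\}\Big].
$$
Expand the product. Its constant and linear terms contribute zero, because $\mathbb E_0(V-\bar V\mid Y_l)=0$ for every $l$. The remaining terms contribute $O(\sum_l|r(x_l)|^2)$. Taylor expansion of $F_j$ now gives
$$
|\mathbb Eq-F_j(p(x))|^2\le C\Big\{v_i^{2\beta/d}+|r(x)|^4+\sum_l|r(x_l)|^4\Big\}.\tag{S.4}
$$

**Step 4: comparison with ideal sampling.** No witness is shared, so the inclusion indicators are conditionally independent. Compare them with independent indicators of means $F_j(p(x))\in[\theta,1/2]$. By (S.1), the squared conditional total variation distance is at most a constant times the sum of (S.4) over all candidates.

This sum involves $|r|^4$ at no more than $Cn$ observations from the second half of $D$. By Hölder's and Jensen's inequalities, these terms have expected total at most
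$$
Cn^{1-4/\ell}\,(N\|r\|_\ell^\ell)^{4/\ell}\le CC_\delta^4\sqrt c,
$$
where we used (S.2). By (S.3), the other terms have expected total at most $Cc$.

With the ideal indicators, each candidate is kept with probability $c_*$, and the kept observations are i.i.d. from $P$. At least $n$ are kept with probability $1-o(1)$. The output is therefore within
$$
\delta/2+C(c+C_\delta^4\sqrt c)^{1/2}+o(1)
$$
of $P^n$. This is at most $\delta$ for small $c$ and large $N$. ∎

### S.5 Proof of Lemma 3.3

Define
$$
u_y=\frac{p_y+b}{\hat p_y+b},\qquad v=\frac g{\hat g},\qquad \rho=|v-1|+\max_y|u_y-1| .
$$
The functions $u_y$ and $v$ are bounded away from zero and infinity. The $u_y$ have bounded $\beta$-Hölder norm. The function $v$ has bounded $\alpha$-Hölder norm, or equals 1 when $\alpha=\infty$. We condition on pilot estimates with $\|\rho\|_4\le C_\delta\Delta$, an event of probability at least $1-\delta/2$.

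The streams need more than $N/2$ observations with probability $o(1)$. We may therefore treat them as independent Poisson processes. After thinning, the features of a stream have intensity $\lambda v\,d\mu$ on each block.

**Step 1: $q$ is a probability.** On a cell,
$$
\Pi(x,x')=A(x,x')\sum_l\pi_l(x)\pi_l(x'),
$$
where the $\pi_l$ are orthonormal polynomials for $\mu$ conditioned on that cell. Since $1/L\le\hat g\le L$, they are bounded by $C$ and are $C/h$-Lipschitz. Hence $|G|\le(C/J')A$. By construction, $(A'+G)f=f(x)$ for polynomials $f$ of degree less than $\beta$.

The $U_j$ are bounded, and $1-t\ge1-b/\{a(k-1)\}>0$. So $\Xi\ge0$ for a large constant $J'$, which we fix.

Next, $|\mathcal Lf|\le2k\sup_Q|f|$ and $\mathcal L1=0$. Thus $\bar\phi=0$, and equivalence of norms gives $\sup_Q|\phi|\le C$, with $C$ independent of $m$. Fix $m\ge C$, so that $0\le\Theta\le2^m$.

Finally, $A,A'\le C/(Nh^d)$ and $\hat g(Q)\le C/N$. The condition $\gamma\le\gamma_k$ gives $N(Nh^d)^{k-1}\ge c'N^\gamma$. Therefore, for small $c$,
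$$
0\le q\le\frac{Cn}{N(Nh^d)^{k-1}}\le Cc\le1 .
$$

**Step 2: the law of a selected point.** Fix a stream and a block. On the event that there are exactly $k+m$ points, their ordered features have density $\varpi e^{-\lambda(\bar v-1)}\prod_jv(x_j)$ with respect to $\mu^{k+m}$. Given the features and $y$, the $U_j$ with $j\ge1$ are independent, with means $u_y(X_j)$.

Write $u=u_y$, $\dot u=u-1$ and $\dot v=v-1$. Integrating out all points except $(x,y)$ shows that the selected point has sub-probability density $2n\,g(x)\hat p_y(x)u(x)\Psi$, where
$$
\Psi=e^{-\lambda(\bar v-1)}\Big[t\{A'(uv)\}^{k-1}+\bar v^{\,k-2}\big\{(1-t)Av+\kappa G(v\dot u)\big\}\Big]\Big\{\bar v+\frac1m\int\phi\dot v\,d\mu\Big\}^m .
$$

Expand $\Psi$ around $u=v=1$. The constant term is 1. Since $\kappa=t(k-1)$, the coefficient of $\bar v-1$ is
$$
-\lambda+(1-t)(k-2)+m=-(1-t)-\kappa .
$$
All quantities in the expansion are bounded, and $A'$ and $|G|$ are at most $CA$. Jensen's inequality bounds the terms of second and higher order, giving
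$$
\Psi=1+\kappa(A'+G)\dot u+\Big(\mathcal L\dot v+\int\phi\dot v\,d\mu\Big)+O\big(A(\rho^2)+\overline{\rho^2}\big).
$$

Approximating $\dot u$ by a Taylor polynomial on the cell gives $(A'+G)\dot u=\dot u(x)+O(h^\beta)$. The functional in parentheses is bounded in supremum norm and vanishes on polynomials of degree less than $\alpha$. Its value at $\dot v$ is therefore $O(N^{-\alpha/d})$, and it is zero when $\alpha=\infty$. On the other hand, the definition of $u$ gives
$$
\frac{p_y(x)}{\hat p_y(x)u(x)}=1+\kappa\frac{\dot u(x)}{u(x)}=1+\kappa\dot u(x)+O(\rho(x)^2).
$$

Hence the selected point has density $2n\,g(x)p_y(x)\{1+\epsilon(x,y)\}$, where
$$
|\epsilon(x,y)|\le C\big\{h^\beta+N^{-\alpha/d}+\rho(x)^2+A(\rho^2)+\overline{\rho^2}\big\}.
$$
The last two terms are conditional expectations of $\rho^2$ under $\hat g$. By Jensen's inequality and $\gamma\le\min(2\alpha/d,\gamma_2)$,
$$
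\int\epsilon^2dP\le C\{h^{2\beta}+N^{-2\alpha/d}+\|\rho\|_4^4\}\le C(1+C_\delta^4)N^{-\gamma}.\tag{S.5}
$$

**Step 3: comparison with ideal selection.** In the ideal experiment, each stream independently selects a point in each block $Q$ with sub-probability density $2n\,gp_y$. It selects nothing with probability $1-\nu_Q$, where $\nu_Q=2n\int_Qg=O(n/N)$. For large $N$ we have $\nu_Q\le1/2$.

For one stream and one block, the $\chi^2$-divergence of the actual outcome from the ideal one is
$$
2n\int_Q\epsilon^2dP+\frac{\big(2n\int_Q\epsilon\,dP\big)^2}{1-\nu_Q}\le4n\int_Q\epsilon^2dP .
$$
The actual outcomes are also independent across streams and blocks. By (S.1) and (S.5), the two experiments are within total variation distance $C\{(1+C_\delta^4)c\}^{1/2}$.

**Step 4: the counts.** Work in the ideal experiment. The number $S$ of fixed points of a uniform permutation of $R$ objects satisfies $\mathbb E\binom Sj=1/j!$ for $j\le R$. The number of points kept in $Q$ therefore has generating function
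$$
\mathbb E\{1+\nu_Q(z-1)\}^S=\sum_{j=0}^R\frac{\nu_Q^j(z-1)^j}{j!}.
$$
Its law differs from the Poisson law with mean $\nu_Q$ by at most $\sum_{j>R}(2\nu_Q)^j/j!$ in $\ell^1$. Summed over the $O(N)$ blocks, this error is $O(N^{1-(R+1)(1-\gamma)})=o(1)$.

Given their number, the points kept in $Q$ are i.i.d. from $P$ conditioned on $Q$. So the kept points are within $o(1)$ of a Poisson process with intensity $2nP$. That process has at least $n$ points with probability $1-o(1)$, and $n$ of them in random order have law $P^n$.

The total error is at most $\delta/2+C\{(1+C_\delta^4)c\}^{1/2}+o(1)$. This is at most $\delta$ for small $c$ and large $N$. ∎

### S.6 Proof of Theorem 4.1

For the first inequality, take $n$ features from the second half of $D$ and draw their labels from $\hat p$. Given $\hat p$, the distance to $P^n$ is at most $Cn\|\hat p-p\|_1$. By Lemma 3.1, $n=\lfloor c/\Delta\rfloor$ is attainable for small $c$.

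For the second, use $g_0$ and the functions $\psi_i$ of Section S.2, now with $h\sim c_2(N\log N)^{-1/(2\beta+d)}$ and $\varepsilon=c_0h^\beta$. Let the $s_i$ be independent and uniform on $\{0,1\}$. Put $p_2=\varepsilon\sum_is_i\psi_i$ and $p_1=1-p_2$, with all other class probabilities zero.

Give the cleaner a Poisson process of noisy observations with mean size $2N$. The $s_i$ are independent under the posterior. Since $T$ has positive entries, the posterior log-odds of $s_i$ is a Poisson sum of terms of size $O(\varepsilon)$, with mean and variance $O(Nh^d\varepsilon^2)$. For small $c_2$, Bernstein's inequality shows that it exceeds $\log2$ with probability at most $N^{-2}$. There are at most $N$ cubes. So with probability $1-o(1)$, every event $\{s_i=1\}$ has posterior probability at most $2/3$.

Let $E$ be the event that the dataset contains a point with label 2, and that the first such point lies in a cube with $s_i=1$. For the cleaner's output, $\mathbb P(E)\le2/3+o(1)$. For a clean sample, $\mathbb P(E)\ge1-e^{-c'n\varepsilon}-o(1)$. Since $\delta<1/3$, this forces $n=O(1/\varepsilon)$. ∎

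## References

Axelrod, B., Garg, S., Han, Y., Sharan, V. and Valiant, G. (2024). On the statistical complexity of sample amplification. *Annals of Statistics* 52.

Bahri, D., Jiang, H. and Gupta, M. (2020). Deep k-NN for noisy labels. *ICML*.

Brodley, C. E. and Friedl, M. A. (1999). Identifying mislabeled training data. *Journal of Artificial Intelligence Research* 11.

Brown, L. D. and Low, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. *Annals of Statistics* 24.

Brown, L. D. and Zhang, C.-H. (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Annals of Statistics* 26.

Cannings, T. I., Fan, Y. and Samworth, R. J. (2020). Classification with imperfect training labels. *Biometrika* 107.

Canonne, C., Gouleakis, T. and Rubinfeld, R. (2018). Sampling correctors. *SIAM Journal on Computing* 47.

Devijver, P. A. and Kittler, J. (1980). On the edited nearest neighbor rule. *International Conference on Pattern Recognition*.

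Grama, I. and Nussbaum, M. (1998). Asymptotic equivalence for nonparametric generalized linear models. *Probability Theory and Related Fields* 111.

Keane, M. S. and O'Brien, G. L. (1994). A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation* 4.

Le Cam, L. (1964). Sufficiency and approximate sufficiency. *Annals of Mathematical Statistics* 35.

Liu, Y., Jin, X. and Han, Y. (2026). Label noise cleaning for supervised classification via Bernoulli random sampling. arXiv:2603.14387.

Natarajan, N., Dhillon, I. S., Ravikumar, P. and Tewari, A. (2013). Learning with noisy labels. *NeurIPS*.

Northcutt, C. G., Jiang, L. and Chuang, I. L. (2021). Confident learning: estimating uncertainty in dataset labels. *Journal of Artificial Intelligence Research* 70.

Reeve, H. W. J. and Kabán, A. (2019). Fast rates for a kNN classifier robust to unknown asymmetric label noise. *ICML*.

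Reiß, M. (2008). Asymptotic equivalence for nonparametric regression with multivariate and random design. *Annals of Statistics* 36.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics* 10.

van Rooyen, B. and Williamson, R. C. (2015). Learning in the presence of corruption. arXiv:1504.00091.

Wilson, D. L. (1972). Asymptotic properties of nearest neighbor rules using edited data. *IEEE Transactions on Systems, Man, and Cybernetics* 2.
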